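# Sharp leverage thresholds for iterated variance estimation under strong latent variables, with an application to LEAPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LEAPP method estimates latent variables and gene-specific noise variances by alternating between a truncated SVD and a variance update. Its published theory omits this alternation. We study the alternation run without a stopping rule, assuming Gaussian noise and a known, fixed number of strong latent variables. We find an explicit curve in terms of the largest leverage of a gene and the ratio of the extreme noise variances. Below the curve, the iteration converges to a nondegenerate limit at every rank. Above it there are models, of sufficiently large rank, in which the smallest estimated variance tends to zero. For equal variances the critical leverage is $(19-7\sqrt7)/2\approx0.2399$, and it is $1/4$ if there is only one latent variable. The published error bound for the primary effects allows any concentration constant $B<1$. For one pervasive latent variable and variances within a factor of three, a bound of the same form holds after the alternation when $B<3/8$. For every $B>3/8$, an arbitrarily large effect can be estimated as zero.

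## 1. Introduction

Gene expression studies are routinely adjusted for latent variables such as batch or ancestry. The adjustment must also allow some genes to be noisier than others. A natural way to do both is to alternate. One divides each gene by its estimated noise level, fits the latent variables by a truncated singular value decomposition (SVD), and estimates the noise levels again from the residuals. This is the first stage of the LEAPP method of Sun, Zhang and Owen (2012).

The theorems in that paper concern a simplified method, with constant variance and no alternation. Here we ask how far they extend to the alternation itself. There is reason for caution. The likelihood being climbed is unbounded [Anderson and Rubin (1956)]. Owen and Wang (2016) found in simulations that the alternation often drives a variance to zero, and they recommend stopping it after three steps.

For Gaussian noise and strong latent variables of known rank, we locate the boundary between convergence and collapse. It is stated in terms of the largest leverage $p$ of a gene and the ratio $\kappa$ of the largest noise variance to the smallest. If the guarantee must hold at every rank, then the critical $p$ equals $(19-7\sqrt7)/2$ for $\kappa\le(4+\sqrt7)/3$, and is asymptotic to $(2/\kappa)^{2/3}$ for large $\kappa$. Above this boundary, collapse can occur however strong the latent variables are. When $\kappa=1$ it occurs even though the iteration starts at the true variances.

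Our approach is to compare the iteration with a deterministic recursion. The range of the weights in that recursion obeys a scalar inequality. We build a hierarchy of genes in which the inequality is nearly an equality at every level. Overweighted genes depress the weights of their neighbors, and those neighbors allow other genes to become more overweighted. To carry the collapse over to noisy data, we show that the likelihood, though unbounded, is bounded on the set of fixed points.

Section 2 gives the model, the iteration and related work. Section 3 presents the boundary and the examples that attain it. Section 4 shows what the boundary means for identifying genes. Section 5 has conclusions, and the Appendix proves the supporting lemmas.

## 2. Notation and models

### 2.1. Data and parameters

We use the LEAPP model without covariates,
$$Y=\gamma g^{\mathsf T}+UV^{\mathsf T}+\Sigma E\in\mathbb R^{N\times n}.$$
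Here $g$ is the known primary variable, of norm one, and $\gamma$ holds the primary effects. The matrices $U$ and $V$ have $k$ columns, $\Sigma=\operatorname{diag}(\sigma_i)$, and $E$ has independent standard normal entries. We condition on $V$. Rows of matrices are written as column vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and $d_j(\cdot)$ is the $j$th singular value.

LEAPP rotates the data into $y=Yg$ and a matrix
$$Y^{(\ell)}=UV^{(\ell)\mathsf T}+\Sigma E^{(\ell)}$$
with $m=n-1$ columns that is free of $\gamma$. The latent strength is $\lambda=d_k(\Sigma^{-1}UV^{(\ell)\mathsf T})^2$. Let the columns of $Q\in\mathbb R^{N\times k}$ be an orthonormal basis for the column space of $\Sigma^{-1}U$. The *leverage* of gene $i$ is $p_i=\|Q_i\|^2$.

For $0<p<1$ and $\kappa\ge1$, let $\mathcal M_k(p,\kappa)$ consist of the sequences of models with $k$ fixed, $n\to\infty$, and
$$\frac{\log N}{n}\to0,\qquad \frac{\lambda}{N+n}\to\infty,\qquad \max_i p_i\le p,\qquad \frac{\max_i\sigma_i^2}{\min_i\sigma_i^2}\le\kappa. \tag{2.1}$$
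When $k=1$, $\|V\|=1$, $\Sigma=I$ and $N/n$ has a positive limit, the second condition is the one in the consistency theorem of Sun, Zhang and Owen (2012). We write "w.h.p." for "with probability tending to one as $n\to\infty$."

### 2.2. The variance iteration

The iteration starts from $\widehat\Sigma=I$. It projects the rows of $Y^{(\ell)}$ on the top $k$ right singular vectors $\widehat V$ of $\widehat\Sigma^{-1}Y^{(\ell)}$, giving $\widehat U=Y^{(\ell)}\widehat V$. It then replaces $\widehat\sigma_i^2$ by the mean squared residual of row $i$.

Put $X=\Sigma^{-1}Y^{(\ell)}$, $w_i=\sigma_i^2/\widehat\sigma_i^2$ and $W=\operatorname{diag}(w)$. Let $P$ project on the top $k$ right singular vectors of $W^{1/2}X$, with ties broken arbitrarily. Rescaling $w$ does not change $P$, so the iteration is
$$w_i^{(t+1)}=\frac1{\widehat r_i(w^{(t)})},\qquad \widehat r_i(w)=\frac{\|(I-P)X_i\|^2}{m},\qquad w_i^{(0)}=\frac{\sigma_i^2}{\min_j\sigma_j^2}. \tag{2.2}$$

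We call the iteration *stable* if, for some constant $M$, the following hold w.h.p.

1. All iterates lie in $[1/M,M]^N$, and they converge as $t\to\infty$.
2. Uniformly in $i$ and $t\ge1$, $\widehat\sigma_i^2/\sigma_i^2=1+O(p_i)+o(1)$.
3. Uniformly in $t$, the largest angle between the column spaces of $\widehat U$ and $U$ is $o(1)$.

The iteration *collapses* if w.h.p. $\min_i\widehat\sigma_i$ reaches zero or tends to zero as $t\to\infty$. Both definitions concern the iteration without a stopping rule.

Up to an additive constant, the profile log likelihood is $-m\Phi(w)/2$, where
$$\Phi(w)=\sum_i\{w_i\widehat r_i(w)-\log w_i\}.$$
The projection $P$ minimizes $\sum_iw_i\|(I-P)X_i\|^2$ over projections of rank $k$. Hence one step from $w$ to $w'$ gives $\Phi(w')\le N-\sum_i\log w_i'$, and so
$$\Phi(w)-\Phi(w')\ge\sum_i\varphi(w_i/w_i'),\qquad \varphi(x)=x-1-\log x\ge0. \tag{2.3}$$

### 2.3. An idealized iteration

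Suppose that $Q$ were known and each column of $X$ were regressed on it with weights $w$. The residual of gene $i$ would have variance
$$r_i(w)=\|e_i-WQ(Q^{\mathsf T}WQ)^{-1}Q_i\|^2, \tag{2.4}$$
where $e_i$ is a coordinate vector. The *idealized iteration* is (2.2) with $r$ in place of $\widehat r$.

For $x\ge1$, define
$$R(x;\theta,\pi)=\frac{(1-\pi+\pi x)^2+\theta(1-\pi+\pi x^2)}{(1-\pi+\pi x+\theta)^2},\qquad 
\Psi_q(x)=\frac{(1+qx)^2}{1+q}\max_{\substack{0\le\theta\le q\\0\le\pi\le1}}R(x;\theta,\pi).$$
Take $q=p/(1-p)$. Lemma A.1 shows that if the weights are within a factor $x$ of each other, then after one idealized step they are within a factor $\Psi_q(x)$.

### 2.4. Other methods

The likelihood above goes back to Lawley (1942) and Whittle (1952). Solari (1969) showed that, with two variables, its stationary points are saddle points. Breitung and Tenhofen (2011) study reweighted principal components for pervasive factors.

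Bai and Li (2012) use a different likelihood and confine the estimated variances to a compact interval. Wang et al. (2017) base their analysis of a LEAPP-type estimator on that work. They remark that they would prefer boundedness of the variance estimates to follow from assumptions on the data. For iteration (2.2), we derive it.

McKennan and Nicolae (2019) handle weaker factors by bias-corrected principal components. Hong et al. (2021) and Zhang, Cai and Wu (2022) give other algorithms for unequal variances.

Inverse residual variance weights also arise in rating systems [Laureti et al. (2006)], where in effect $k=1$ and the loadings are known. De Kerchove and Van Dooren (2007) note that this rule can have several solutions, and they change the weight function. We know of no earlier sharp condition for convergence of (2.2).

## 3. The boundary between convergence and collapse

The function $q\mapsto\Psi_q(x)$ increases continuously and strictly from $1$ to $\infty$. Put $\kappa_*=(4+\sqrt7)/3$ and $\kappa_0=\max(\kappa,\kappa_*)$. Let $q_0$ solve $\Psi_{q_0}(\kappa_0)=\kappa_0$, and define
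$$p_{\rm all}(\kappa)=\frac{q_0}{1+q_0},\qquad p_{\rm one}(\kappa)=\min\Big\{\frac14,\ \frac{2}{3+\sqrt{8\kappa+1}}\Big\}.$$
By Lemma A.3, $p_{\rm all}(\kappa)=(19-7\sqrt7)/2$ for $\kappa\le\kappa_*$, and $p_{\rm all}(\kappa)\sim(2/\kappa)^{2/3}$ as $\kappa\to\infty$. Table 1 gives some values.

**Table 1.** *The two leverage bounds, rounded to three places.*

| $\kappa$ | 1 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $p_{\rm all}$ | 0.240 | 0.232 | 0.166 | 0.054 | 0.014 |
| $p_{\rm one}$ | 0.250 | 0.250 | 0.167 | 0.064 | 0.022 |

The collapsing examples in this section can be built for any prescribed $N\to\infty$ with $N=O(n)$, and any prescribed $\lambda$ with $\lambda/n\to\infty$.

**Theorem 3.1.** *Let $\kappa\ge1$ and $0<p<1$.*

*(a) If $p<p_{\rm all}(\kappa)$, then for every $k$ the iteration is stable throughout $\mathcal M_k(p,\kappa)$.*

*(b) If $p>p_{\rm all}(\kappa)$, then there are a rank $k$ and a sequence in $\mathcal M_k(p,\kappa)$ on which it collapses.*

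**Proof.** (a) Here $\Psi_q(\kappa_0)<\kappa_0$ for $q=p/(1-p)$. For $w\in[1,\kappa_0]^N$, Lemma A.1 gives
$$\kappa_0r_i-r_j\ge\{\kappa_0-\Psi_q(\kappa_0)\}\frac{1+q}{(1+q\kappa_0)^2}>0.$$
Lemma A.5 now applies.

(b) Choose $q_1>q_0$ with $q_1/(1+q_1)<p$. Let $(\theta,\pi)$ attain the maximum in $\Psi_{q_0}(\kappa_0)$. Lemma A.3 gives $0<\theta\le q_0\le1/3$ and $\pi>0$. We will choose a power of two $F\ge4$, and after it a depth $D$.

*The loadings.* Level $0$ has a single gene, of type $\mathsf H_0$, which we call the root. Level $d$, for $1\le d\le D$, has a high type $\mathsf H_d$ and a low type $\mathsf L_d$, each with $F^d$ genes. All remaining genes have zero loadings. Genes of high type have variance $\kappa$, and all others have variance $1$.

Each type at a level $d<D$ owns a *pattern*, which is a probability vector on types.

- The pattern of $\mathsf H_d$ is proportional to $(q_1,1)$ on $(\mathsf H_d,\mathsf L_{d+1})$.
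- The pattern of $\mathsf L_d$ is proportional to $(\theta,\pi,1-\pi)$ on $(\mathsf L_d,\mathsf H_{d+1},\mathsf L_{d+1})$.

The matrix $Q$ has one column for the pattern of the root, and $F^d-3F^{d-1}$ columns for each pattern owned at level $d\ge1$. To fill them in, give each type at level $d$ a Hadamard basis, that is, an orthonormal basis with entries $\pm F^{-d/2}$. On a type $a$ with $\nu_a>0$, a column with pattern $\nu$ equals $\sqrt{\nu_a}$ times a basis vector that no other column uses.

A type at level $d\ge1$ supplies at most $2F^{d-1}$ basis vectors to the patterns of level $d-1$. So there are enough vectors, and a fraction at least $1/F$ remains unused. The columns of $Q$ are orthonormal. Every leverage is at most $q_1/(1+q_1)+2/F$, which is below $p$ for large $F$. Take $U=\sqrt\lambda\,\Sigma Q$, and let $V^{(\ell)}$ have orthonormal columns.

*The recursion.* Suppose that $w$ is constant on types. Then $Q^{\mathsf T}WQ$ and $Q^{\mathsf T}W^2Q$ are both diagonal. Expanding (2.4) shows that $r$ is also constant on types. Its value on type $a$ is the average, over the basis vectors of that type, of
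$$1-\frac{2\nu_aw_a}{\sum_b\nu_bw_b}+\frac{\nu_a\sum_b\nu_bw_b^2}{(\sum_b\nu_bw_b)^2}. \tag{3.1}$$
Here $\nu$ is the pattern using the basis vector, and an unused vector contributes $1$.

Expression (3.1) is (2.4) for one latent variable with leverages $\nu$. It lies in $[0,C]$, where $C$ is one plus the reciprocal of the smallest positive mass in any pattern. Three facts follow, for all positive weights constant on types.

1. For a type at level $d<D$, $r$ is within $3C/F$ of the value of (3.1) for its own pattern.
2. For the root, these two quantities are equal.
3. For every other type, $r\ge1/F$.

First ignore the error $3C/F$. Suppose that the high types share one weight and the low types another, with ratio $x$. By Lemma A.1, the new weights are $(1+q_1x)^2/(1+q_1)$ and $1/R(x;\theta,\pi)$. By Lemma A.3, for $x\ge\kappa$ the new ratio satisfies
$$x'=\frac{(1+q_1x)^2}{1+q_1}R(x;\theta,\pi)\ge\frac{1+q_1}{1+q_0}\,x. \tag{3.2}$$
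Starting from $x=\kappa$, the high weight therefore tends to infinity. The low weight is always at most $1+\theta<2$.

*Choice of $F$.* Fix $A\ge2$ so large that
$$\frac{(1+q_1z/2)^2}{1+q_1}\ge2z\quad\text{for all }z\ge A,\qquad \Big(1+\frac{2\theta}{\pi A}\Big)^{-2}\ge\frac34. \tag{3.3}$$
Choose $t_0\ge1$ at which the high weight in the two-weight recursion exceeds $A$.

Up to the error in fact 1, the update at level $d$ uses only levels $d$ and $d+1$. By induction on $t\le t_0$, the idealized weights at levels $d\le D-t$ approach those of the two-weight recursion as $F\to\infty$, uniformly in $d$ and $D$. Fix $F$ so large that $3C/F\le1/(2A)$ and the following holds at $t=t_0$:
$$\text{at levels }d\le D-t,\text{ high weights are at least }A\text{ and low weights are at most }2. \tag{3.4}$$

Property (3.4) passes from $t$ to $t+1$. Indeed, by (3.3) and Lemma A.1, the relevant high types have $r\le1/(2A)+1/(2A)$. The relevant low types have $r\ge3/4-1/4$.

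*Choice of $D$.* By fact 2, (3.3) and (3.4), the weight of the root at least doubles at each step from time $t_0$ to time $D$. Choose $D>t_0$ with
$$2^{D-t_0}A\ge2(1+q_1)F^2/q_1^2.$$
By fact 3, the weight of $\mathsf L_1$ is at most $F$ at all times $t\ge1$. So the weight $z$ of the root obeys
$$z'\ge\frac{q_1^2z^2}{(1+q_1)F^2}.$$
After time $D$ it therefore keeps doubling, and $z'/z\to\infty$. The rank and the nonzero rows of $Q$ do not depend on $n$. Lemma A.7(b) gives collapse. ∎

The example uses many latent variables. With only one, somewhat more leverage is tolerated.

**Theorem 3.2.** *Let $k=1$.*

*(a) If $p<p_{\rm one}(\kappa)$, then the iteration is stable throughout $\mathcal M_1(p,\kappa)$.*

*(b) If $p>1/4$, then it collapses on a sequence in $\mathcal M_1(p,1)$ with no zero loadings. For every $M$, this sequence w.h.p. has no fixed point in $[1/M,M]^N$.*

*(c) If $K\ge4$ is an integer and $\kappa>\binom{K-1}2$, then it collapses on a sequence in $\mathcal M_1(1/K,\kappa)$.*

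Since $p_{\rm one}\big(\binom{K-1}2\big)=1/K$, part (a) is sharp for all $\kappa\le3$ and at infinitely many further points of the curve.

**Proof.** (a) The hypothesis says that $p<1/4$ and $\kappa<(1-p)(1-2p)/(2p^2)$. Apply Lemmas A.2 and A.5 with $x=\max(\kappa,3)$.

(b) Take $\Sigma=I$, $p_1=p$ and $p_j=(1-p)/(N-1)$ for $j>1$. Put $q=p/(1-p)$. On any fixed box of weights, Lemma A.1 gives $r_j=1+O(1/N)$ for $j>1$. So as $N\to\infty$, the idealized weight of gene 1 follows, over any fixed number of steps, the map
$$z\mapsto\frac{(1+qz)^2}{1+q}\ge4pz. \tag{3.5}$$
Its iterates and their successive ratios tend to infinity. Lemma A.7(b) gives collapse.

Now let $w\in[1/M,M]^N$ be a fixed point. By the last assertion of Lemma A.4, it lies in $\mathcal W(M,M')$ for a constant $M'$. Part (b) of that lemma gives $w_j=1+o(1)$ for $j>1$. It then gives $w_1\ge4pw_1-o(1)$ by (3.5), which is impossible.

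(c) Let $K$ genes have leverage $p=1/K$, and let the rest have zero loadings. Give gene 1 variance $\kappa$ and all others variance $1$. Write $x=w_1/w_2$ and $A=1+p(x-1)$. From (2.4),
$$r_1=\frac{1-p}{A^2},\qquad r_2-r_1=\frac{2p(x-1)}{A}.$$
Thus $x'-1=(x-1)\cdot2pA/(1-p)$. The multiplier increases with $x$, and it exceeds one exactly when $x>\binom{K-1}2$. Hence $x'/x\to\infty$ while $r_2\to2$, and Lemma A.7(b) applies. ∎

The variance ratio enters only through the starting point. This gives a statement about the likelihood for unrestricted variances.

**Corollary 3.3.** *Assume the first three conditions of (2.1), with $k$ fixed and $\Sigma$ arbitrary. Let $p<(19-7\sqrt7)/2$, or let $k=1$ and $p<1/4$. Then w.h.p. the profile likelihood has a local maximum at which all the ratios $\widehat\sigma_i/\sigma_i$ lie in a fixed compact subset of $(0,\infty)$.*

**Proof.** The function $\Phi$ depends only on $X$. Apply Lemma A.5, as above, to the model with loadings $\Sigma^{-1}U$ and unit variances. ∎

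## 4. Gene identification

Sun, Zhang and Owen (2012) analyze a Dantzig selector for $\gamma$. With estimated variances it takes the following form. Let $k=1$, and let $u$ be the unit vector proportional to $\widehat\Sigma^{-1}\widehat U$. Put $\widehat\gamma=\widehat\Sigma\widehat\beta$, where $\widehat\beta$ minimizes $\|\beta\|_1$ subject to
$$\|(I-uu^{\mathsf T})(\widehat\Sigma^{-1}y-\beta)\|_\infty\le\tau. \tag{4.1}$$

Their condition on the loadings, written with the ordered leverages $p_{(1)}\ge p_{(2)}\ge\cdots$, is
$$\sum_{i=1}^{2s}p_{(i)}+\frac12\sum_{i=1}^{3s}p_{(i)}\le B. \tag{4.2}$$
They impose it on the estimated loadings of the simplified method, and we impose it on the true ones. For $s$-sparse $\gamma$ and every $B<1$, they state a squared error bound of $16\sigma^2s\log N/\{(1-\rho^2)(1-B)^2\}$. With the alternation, the range of $B$ ends at $3/8$.

**Theorem 4.1.** *Let $k=1$, $\kappa\le3$ and $\|V\|=1$, with $\rho=g^{\mathsf T}V$ fixed in $(-1,1)$. Suppose that $N/n$ and $\|\Sigma^{-1}U\|^2/(Nn)$ have finite positive limits, that $\gamma$ is $s$-sparse with $s\ge1$, and that (4.2) holds.*

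*(a) There are absolute constants $C_0$ and $C_1$ with the following property. If $B<3/8$ and $\tau=C_0\{\log N/(1-\rho^2)\}^{1/2}$, then the iteration is stable, and at its limit, w.h.p.,*
$$\|\Sigma^{-1}(\widehat\gamma-\gamma)\|^2\le\frac{C_1s\log N}{(1-\rho^2)(1-8B/3)^2}.$$

*(b) If $3/8<B<1$, then there is such a model, with $s=1$ and $\Sigma=I$, in which w.h.p. $\widehat\gamma_1=0$ at all sufficiently late iterations. This holds for every $\tau\ge0$ and every value of $\gamma_1$.*

**Proof.** (a) Any $2s$ leverages sum to at most $b=2B/3<1/4$. So Theorem 3.2(a) applies. In Lemma A.5 we may take $x=3$, with absolute constants $M$ and $M'$. The limit $w$ then lies in $\mathcal W(M,M')$ and has $\max_iw_i\le3\min_iw_i$.

We first show that $\beta^*=\widehat\Sigma^{-1}\gamma$ satisfies (4.1). Use the notation of Lemma A.4, with $L=\sqrt{1-\rho^2}\,\Sigma^{-1}U=\sqrt\lambda\,Q$. Then $u$ is proportional to $W^{1/2}\eta$, where $\eta=L+E^0+Z\Gamma^{\mathsf T}$. With $\alpha=\rho/\sqrt{1-\rho^2}$,
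$$\Sigma^{-1}(y-\gamma)=\alpha\eta+\zeta-\alpha Z\Gamma^{\mathsf T},\qquad \zeta=Eg-\alpha E^0.$$
The vector $\zeta$ is independent of $Z$ and has independent $\mathcal N(0,1/(1-\rho^2))$ entries.

Here $\epsilon=O(n^{-1/2})$. Hence $\|Z\Gamma^{\mathsf T}\|=O(1)$ and $\|\eta/\sqrt\lambda-Q\|\,\|\zeta\|=O_p(1)$. Also
$$|Q^{\mathsf T}W\zeta|\le|Q^{\mathsf T}\Omega\zeta|+\|w-\omega\|\,\|\zeta\|_\infty\le O_p(1)+M'\|\zeta\|_\infty.$$
The left side of (4.1) at $\beta^*$ is therefore at most
$$\|W^{1/2}\zeta\|_\infty+|u^{\mathsf T}W^{1/2}\zeta|+O(1)\le C\|\zeta\|_\infty+O_p(1),$$
with $C$ absolute. This is w.h.p. below $\tau$ for a suitable $C_0$.

The rest is a cone argument of the kind in Candès and Tao (2007). Put $z=\widehat\beta-\beta^*$, and let $S$ index its $s$ largest absolute entries. Minimality gives $\|z_{S^c}\|_1\le\|z_S\|_1$, and clearly $\|z_{S^c}\|_\infty\le\|z_S\|_1/s$. Let $T$ index the $s$ largest absolute entries of $u$ outside $S$. Then $|u_{S^c}^{\mathsf T}z_{S^c}|\le\|u_T\|\,\|z_S\|$.

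Because the weights are within a factor of three, any $2s$ entries of $u$ have squared norm at most $3b/(1+2b)+o(1)$. Therefore
$$(u^{\mathsf T}z)^2\le2\|u_{S\cup T}\|^2\|z\|^2\le\Big\{\frac{6b}{1+2b}+o(1)\Big\}\|z\|^2.$$
For large $n$ it follows that
$$\tfrac12(1-4b)\|z\|^2\le z^{\mathsf T}(I-uu^{\mathsf T})z\le2\tau\|z\|_1\le4\tau\sqrt s\,\|z\|.$$
Finally, $\Sigma^{-1}(\widehat\gamma-\gamma)=W^{-1/2}z$.

(b) Use the example of Theorem 3.2(b) with $1/4<p_1<2B/3$. It satisfies (4.2) for large $n$. We show that gene 1 is the one that collapses.

Suppose that $w_1\ge1$ and $w_j\le3$ for $j>1$. Put $\eta=X\widehat V$ and $\xi_i=(I-P)X_i$. The matrix
$$X-QX_1^{\mathsf T}/Q_1=E^{(\ell)}-QE_1^{(\ell)\mathsf T}/Q_1$$
has first row zero and norm at most $3\|E^{(\ell)}\|$. So $d_2(W^{1/2}X)=O(\sqrt m)$, whatever the value of $w_1$. In particular, $\eta_1^2=\|X_1\|^2-\|\xi_1\|^2\ge\lambda/5$.

The singular vector equation is $\sum_iw_i\eta_i\xi_i=0$. It gives
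$$w_1|\eta_1|\,\|\xi_1\|\le\sqrt3\,\|\eta\|\,d_2(W^{1/2}X)=O(\sqrt{\lambda m}).$$
Hence $w_1'\ge cw_1^2$ for a constant $c>0$.

For $j>1$, the sum $\|\xi_1\|^2+\|\xi_j\|^2$ is at least the second squared singular value of the matrix with rows $X_1$ and $X_j$. By (A.3), that is at least $m(1-o(1))$. So if $w_1$ exceeds a large constant, then $w_1'\ge2w_1$ and again $w_j'\le3$. By (3.5) and Lemma A.7(a), this state is reached after a fixed number of steps.

Thus $w_1\to\infty$ while the other weights stay bounded, and eventually $|u_1|>\sum_{j>1}|u_j|$. Replacing $\beta$ by $\beta-(\beta_1/u_1)u$ preserves (4.1), and it strictly reduces $\|\beta\|_1$ unless $\beta_1=0$. ∎

## 5. Conclusions

For strong latent variables of known rank and Gaussian noise, the unbounded likelihood does not by itself defeat the LEAPP alternation. With a bounded variance ratio and leverages tending to zero, the iteration converges and estimates every variance consistently. Its guarantees extend to surprisingly concentrated loadings, and Theorem 3.1 says exactly where they stop if the rank is unrestricted.

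The failures belong to the iteration run indefinitely. By Lemma A.7(a), any fixed number of steps keeps the weights bounded on both sides of the boundary. This supports the early stopping of Owen and Wang (2016). The tolerance published for LEAPP averages changes over genes, so for large $N$ it can also act as early stopping.

We have not determined the exact boundary for each fixed $k\ge2$, or for $k=1$ between the points in Theorem 3.2(c). Weak latent variables and overestimated ranks are outside our assumptions.

## Appendix

We begin with three deterministic lemmas. The first combines the usual leave-one-out formula with the two-point bound that underlies the Kantorovich inequality.

**Lemma A.1.** *Let $p_i<1$. There are $\theta\in[0,p_i/(1-p_i)]$ and a probability vector $\nu$ on the genes $j\ne i$ such that*
$$r_i(w)=\frac{\mu_1^2+\theta\mu_2}{(\mu_1+\theta w_i)^2},\qquad \mu_a=\sum_j\nu_jw_j^a.$$
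*If $k=1$, then $\theta=p_i/(1-p_i)$ and $\nu_j=p_j/(1-p_i)$. If $w\in[1,x]^N$ and $p_i/(1-p_i)\le q$, then*
$$\frac{1+q}{(1+qx)^2}\le r_i(w)\le\frac{1+q}{(1+qx)^2}\,\Psi_q(x). \tag{A.1}$$

**Proof.** If $p_i=0$, take $\theta=0$. Otherwise put $z=(\sum_{j\ne i}w_jQ_jQ_j^{\mathsf T})^{-1}Q_i$ and $f_j=Q_j^{\mathsf T}z$ for $j\ne i$. Let $b=Q_i^{\mathsf T}z=\sum_{j\ne i}w_jf_j^2$. Then $(Q^{\mathsf T}WQ)^{-1}Q_i=z/(1+w_ib)$, and so
$$r_i=\frac{1+\sum_{j\ne i}w_j^2f_j^2}{(1+w_ib)^2}.$$
Take $\nu_j=f_j^2/\|f\|^2$ and $\theta=b^2/\|f\|^2$. The bound on $\theta$ follows from $\|f\|^2=\|z\|^2-b^2$ and $b^2\le p_i\|z\|^2$, with equality when $k=1$.

For the lower bound in (A.1), use $\mu_2\ge\mu_1^2$ and $w_i\le x\mu_1$, and note that $(1+\theta)/(1+\theta x)^2$ decreases in $\theta$. For the upper bound, write $\mu_1=1-\pi+\pi x$. Convexity gives $\mu_2\le1-\pi+\pi x^2$, and $w_i\ge1$. ∎

For one latent variable, the largest and smallest residual variances are linked.

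**Lemma A.2.** *Let $k=1$, $\max_ip_i\le p<1/4$ and $3\le x<(1-p)(1-2p)/(2p^2)$. There is a $\delta>0$, depending only on $p$ and $x$, such that $xr_i(w)-r_j(w)\ge\delta$ for all $i,j$ and all $w\in[1,x]^N$.*

**Proof.** Put $A=\sum_lp_lw_l\ge1$ and $G=\sum_lp_lw_l^2/A^2\le x/A$. Then $r_i=1-2p_iw_i/A+p_iG$. Put $A_i=1+p_i(x-1)$ and $\bar A=1+p(x-1)$. By (A.1),
$$r_i\ge(1-p_i)/A_i^2\ge(1-p)/\bar A^2.$$
The upper bound on $x$ says that $2p\bar A<1-p$.

Suppose that $r_j\le1$. It suffices to have $\bar A^2-x(1-p)<0$. This function is convex in $x$, and $p<1/4$ makes it negative at both ends of the stated interval.

Now suppose that $r_j>1$, so that $r_j\le1+p(G-2/A)$. If $xp_i\le p$, then $r_i\ge1-2p$ and $r_j\le1+p(x-2)$. Thus $xr_i-r_j\ge2-7p>0$.

Otherwise $a=p/p_i$ lies in $[1,x)$. Eliminating $G$, and using $A\ge1+p_i(w_i-1)$, gives
$$r_j\le1+a(r_i-1)+\frac{2p(w_i-1)}A\le1+a(r_i-1)+\frac{2p(x-1)}{A_i}.$$
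Both $r_i$ and $1$ are at least $(1-p_i)/A_i^2$. Therefore
$$xr_i-r_j\ge(x-a)r_i+(a-1)-\frac{2p(x-1)}{A_i}\ge(x-1)\frac{1-p_i-2pA_i}{A_i^2}\ge(x-1)\frac{1-p-2p\bar A}{\bar A^2}>0.\quad∎$$

The next lemma shows that a single choice of $(\theta,\pi)$ serves at every step of (3.2).

**Lemma A.3.** *We have $p_{\rm all}(\kappa)=(19-7\sqrt7)/2$ for $\kappa\le\kappa_*$, and $p_{\rm all}(\kappa)\sim(2/\kappa)^{2/3}$ as $\kappa\to\infty$. The maximizer $(\theta,\pi)$ in $\Psi_{q_0}(\kappa_0)$ has $0<\theta\le q_0\le1/3$ and $\pi>0$. It satisfies*
$$f(x):=\frac{(1+q_0x)^2}{(1+q_0)x}R(x;\theta,\pi)\ge1\qquad\text{for all }x\ge\kappa. \tag{A.2}$$

**Proof.** Since $\Psi_q(x)\ge4qx/(1+q)$, we have $q_0\le1/3$.

Let $x>2$ and $z=1-\pi+\pi x+\theta$. Then
$$R-1=\theta\{(x-1)z-x(1+\theta)\}/z^2,$$
which is concave in $1/z$. Its maximum over $1+\theta\le z\le x+\theta$ is at the smaller of $2x(1+\theta)/(x-1)$ and $x+\theta$. The first is smaller when $\theta<\bar q:=x(x-3)/(x+1)$. The maximized value increases in $\theta$ up to $\theta=x-2$ and decreases afterwards. There are thus three cases.

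| Case | Range of $q$ | Maximizer | $\max R$ |
|---|---|---|---|
| I | $q\ge x-2$ | $\theta=x-2,\ \pi=1$ | $x^2/\{4(x-1)\}$ |
| II | $\bar q\le q<x-2$ | $\theta=q,\ \pi=1$ | $(1+q)x^2/(x+q)^2$ |
| III | $q<\bar q$ | $\theta=q,\ 0<\pi<1$ | $1+q(x-1)^2/\{4x(1+q)\}$ |

At $\tilde q=1/\{x(2x-3)\}$, the case I expression for $\Psi_q(x)/x$ equals $x^2/\{(2x-1)(2x-3)\}$. This is $1$ at $x=\kappa_*$ and less than $1$ for larger $x$. At $\kappa_*$ we have $\tilde q>\kappa_*-2$, so case I applies there and $q_0=\tilde q$. This gives the stated constant.

For large $\kappa$, case III applies. Its equation forces $q_0\to0$ and $q_0\kappa\to\infty$, and then $q_0^3\kappa^2/4\to1$.

To prove (A.2), note that $f(\kappa_0)=1$. When $\pi=1$, the derivative $f'(x)$ has the sign of
$$h(x)=q_0x+\theta/x+3q_0\theta-1.$$
This is nondecreasing for $x\ge1$, because $\theta\le q_0$.

*Case I.* Here $\kappa_0h(\kappa_0)=2(q_0/\tilde q-1)$. The case I expression increases in $q$, so $q_0\ge\tilde q$. Hence $f$ is nondecreasing beyond $\kappa_0$. If $\kappa_0=\kappa_*$, then $h(\kappa_0)=0$, so $\kappa_0$ minimizes $f$ on all of $[1,\infty)$. This covers every $\kappa\le\kappa_*$. In the other two cases $\kappa_0=\kappa$.

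*Case II.* The equation for $q_0$ gives $q_0=1/(1+a)$, where $a=\kappa^{1/2}+\kappa^{-1/2}$. Then $h(\kappa)=a(a^2-4)/(1+a)^2\ge0$.

*Case III.* Put $c=\kappa^3-3\kappa^2-\kappa-1$. The case III expression for $\Psi_q(\kappa)/\kappa-1$ increases in $q$. It equals $(\kappa-1)c/(4\kappa)$ at $q=\bar q$, and $-c/\{\kappa(\kappa+1)^2\}$ at $q=1/\kappa$. It vanishes at $q_0<\bar q$, so $c>0$, and hence $q_0>1/\kappa$. Thus $(1+q_0x)^2/x$ increases for $x\ge\kappa$.

Finally, $R=(1+\theta\mu_2/\mu_1^2)/(1+\theta/\mu_1)^2$ with $\mu_a=1-\pi+\pi x^a$. This is nondecreasing in $x\ge1$, since both $\mu_1$ and $\mu_2/\mu_1^2$ are. ∎

We now restore the noise. After a rotation of its columns, $X=[L+E^0,\ Z]$. Here $L$ is $N\times k$, has the same column space as $Q$, and has $d_k(L)^2=\lambda$. The matrix $[E^0,Z]$ is standard Gaussian. Put
$$\omega_i=m/\|Z_i\|^2,\qquad\Omega=\operatorname{diag}(\omega),\qquad\epsilon=\{(N+n)/\lambda\}^{1/2}\to0.$$
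W.h.p. $\|[E^0,Z]\|\le3\sqrt{N+n}$ [Davidson and Szarek (2001)]. So we can write $L+E^0=\widetilde QT$, where $\widetilde Q$ depends only on $E^0$ and has orthonormal columns, with $\|\widetilde Q-Q\|=O(\epsilon)$ and $d_k(T)\ge\sqrt\lambda/2$.

Let $\mathcal A$ consist of the coordinate vectors and the columns of $\widetilde Q$, $W^{(0)}\widetilde Q$ and $\Omega\widetilde Q$. Then w.h.p.
$$\max_{a,b\in\mathcal A}\big|a^{\mathsf T}ZZ^{\mathsf T}b/m-a^{\mathsf T}b\big|=o(1). \tag{A.3}$$
For the vectors that are independent of $Z$, this follows from chi-squared tail bounds, polarization and $\log N=o(n)$. In particular, $\max_i|\omega_i-1|=o(1)$. To include $\Omega\widetilde Q$, note that the vectors $(\omega_i-1)Z_i$ are independent and symmetric. Hence
$$\mathbb E\|Z^{\mathsf T}(\Omega-I)\widetilde Q\|_F^2=k\Big(\frac{m^2}{m-k-2}-m-k\Big)=O(1).$$
We work on these events from now on.

The weights depend on the noise, so we need an approximation that is uniform in $w$. For $M\ge\max(\kappa,2)$, let
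$$\mathcal W(M,M')=\{w\in[1/M,M]^N:\|w-\omega\|\le M'\}\cup\{w^{(0)}\}.$$

**Lemma A.4.** *There is a constant $C_M$, depending on $M$ and $k$ but not on $M'$, such that the following hold w.h.p., uniformly in $w\in\mathcal W(M,M')$.*

*(a) We have $d_k(W^{1/2}X)>d_{k+1}(W^{1/2}X)$. The range of $P$ is the row space of a matrix $[I_k,\Gamma]$ with $\|\Gamma\|\le C_M\epsilon$.*

*(b) $\max_i|\widehat r_i(w)-r_i(w)|=o(1)$.*

*(c) $\sum_i\{\widehat r_i(w)^{1/2}-\omega_i^{-1/2}\}^2\le C_M$.*

*If $N=O(n)$, then (c) holds on all of $[1/M,M]^N$, with a constant that also depends on $\sup N/n$.*

**Proof.** We have $d_k(W^{1/2}X)\ge\frac12\sqrt{\lambda/M}$ and $d_{k+1}(W^{1/2}X)\le\sqrt M\|Z\|$. The last $m-k$ rows of $\widehat V$ have norm at most $\|W^{1/2}Z\|/d_k(W^{1/2}X)$. This proves (a).

The columns of $J=\binom{-\Gamma}{I}$ span the range of $I-P$. Put $\Theta=T\Gamma$ and $\Delta=XJ=Z-\widetilde Q\Theta$. Then
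$$m\,\widehat r_i=\|(I+\Gamma^{\mathsf T}\Gamma)^{-1/2}\Delta_i\|^2,\qquad\|\Delta\|\le\sqrt M\,\|J\|\,d_{k+1}(W^{1/2}X)=O(\sqrt{N+n}). \tag{A.4}$$

The range of $P$ is invariant under $X^{\mathsf T}WX$, so $(\widetilde QT+Z\Gamma^{\mathsf T})^{\mathsf T}W\Delta=0$. With $\Theta_0=(\widetilde Q^{\mathsf T}W\widetilde Q)^{-1}\widetilde Q^{\mathsf T}WZ$, this reads
$$\widetilde Q^{\mathsf T}W\widetilde Q\,(\Theta-\Theta_0)=T^{-\mathsf T}T^{-1}\Theta Z^{\mathsf T}W\Delta.$$
Hence $\|\Theta-\Theta_0\|=O(\epsilon^2)\|\Theta\|$.

If $\|w-\omega\|\le M'$, then each column of $(W-\Omega)\widetilde Q$ has $L_1$ norm at most $M'$. So for every $w\in\mathcal W(M,M')$, the columns of $W\widetilde Q$ are linear combinations of $\mathcal A$ whose coefficients have bounded $L_1$ norm. The same is true of
$$a_i=e_i-W\widetilde Q(\widetilde Q^{\mathsf T}W\widetilde Q)^{-1}\widetilde Q_i.$$
By (A.3), each such vector $a$ has $\|Z^{\mathsf T}a\|^2/m=\|a\|^2+o(1)$.

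It follows that $\|\Theta_0\|$ and $\|\Theta\|$ are at most $C_M\sqrt m$, and that $\|\Delta_i-Z^{\mathsf T}a_i\|=o(\sqrt m)$. Since $\|a_i\|^2=r_i(w)+O(\epsilon)$, part (b) follows from (A.4).

For (c), the matrix $\Delta(I+\Gamma^{\mathsf T}\Gamma)^{-1/2}-Z$ has Frobenius norm at most
$$\sqrt k\,(\|\Theta\|+\|\Delta\|\,\|\Gamma\|^2)=\sqrt k\,\{1+O(\epsilon^2)\}\|\Theta\|,$$
where we used $\|\Gamma\|\le2\|\Theta\|/\sqrt\lambda$. Now compare row norms.

The restriction to $\mathcal W(M,M')$ entered (c) only through the bound on $\|\Theta_0\|$. If $N=O(n)$, then $\|\Theta_0\|\le M^2\|Z\|=O(\sqrt m)$ on the whole box. ∎

The convergence argument in the next lemma is that of Absil, Mahony and Andrews (2005).

**Lemma A.5.** *Consider a sequence in $\mathcal M_k(p,\kappa)$. Suppose that, for some fixed $x\ge\kappa$ and $\delta>0$, we have $xr_i(w)-r_j(w)\ge\delta$ for all $i,j$ and all $w\in[1,x]^N$. Then the iteration is stable, and w.h.p. $\Phi$ has a local minimizer in a fixed box $[1/M,M]^N$.*

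**Proof.** Choose $M\ge\max(x,2)$ so that both bounds in (A.1) lie strictly between $1/M$ and $M$. Let
$$\mathcal K=\{w\in[1/M,M]^N:\ \max_iw_i\le x\min_iw_i,\ \|w-\omega\|\le M'\}.$$
Let $w'$ be the update of a point of $\mathcal K\cup\{w^{(0)}\}$. By Lemma A.4(b) and the scale invariance of $r$, it satisfies the box and ratio constraints strictly. By Lemma A.4(c), $\|w'-\omega\|$ is bounded by a constant that does not depend on $M'$. Take $M'$ larger than that constant. Then $w'$ lies in the interior of $\mathcal K$, and so do all iterates with $t\ge1$.

Lemma A.1 gives $r_i=1+O(p_i)$, and hence property 2 of stability. The column space of $\Sigma^{-1}\widehat U$ is that of $L+E^0+Z\Gamma^{\mathsf T}$, which is within angle $O(\epsilon)$ of that of $L$. Property 3 follows because $\Sigma$ has bounded condition number.

For convergence, fix the data. By Lemma A.4(a), $\Phi$ is real analytic near $\mathcal K$, with partial derivatives $1/w_i'-1/w_i$. On $\mathcal K$, this and (2.3) give positive constants $c$ and $C$ with
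$$\Phi(w)-\Phi(w')\ge c\|w'-w\|^2,\qquad\|\nabla\Phi(w)\|\le C\|w'-w\|.$$

Let $b_t=\Phi(w^{(t)})-\lim_l\Phi(w^{(l)})$. If some $b_t=0$, the iterates are constant from then on. Otherwise we use the inequality of Łojasiewicz (1965). It says that near any point $v$, an analytic $\Phi$ satisfies $\|\nabla\Phi(w)\|\ge c'|\Phi(w)-\Phi(v)|^\vartheta$ for some $c'>0$ and $\vartheta\in(0,1)$. Cover the limit points of the iterates by finitely many such neighborhoods. For large $t$ we obtain, with a common $\vartheta$,
$$b_t^{1-\vartheta}-b_{t+1}^{1-\vartheta}\ge(1-\vartheta)b_t^{-\vartheta}(b_t-b_{t+1})\ge c''\|w^{(t+1)}-w^{(t)}\|.$$
The steps are summable, so the iterates converge.

Finally, by (2.3), a minimizer of $\Phi$ on $\mathcal K$ is a fixed point. It is therefore interior to $\mathcal K$, and so it is a local minimizer. ∎

The approximation in Lemma A.4 needs bounded weights, so it cannot follow a collapse to the end. The next lemma supplies a point of no return. Put $\Phi_0=N-\sum_i\log\omega_i$.

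**Lemma A.6.** *Let $N=O(n)$. There is a constant $C$ such that, w.h.p., every fixed point $w\in(0,\infty)^N$ satisfies $\Phi(w)\ge\Phi_0-C$, however ties are broken.*

**Proof.** Put $\xi_i=(I-P)X_i$ and $\Xi=m^{-1/2}W^{1/2}X(I-P)$. At a fixed point, the rows of $\Xi$ have unit norm. Let $H$ project on the top $k$ left singular vectors of $W^{1/2}X$, so that $\sqrt m\,\Xi=(I-H)W^{1/2}X$. With $\Lambda=\|\Xi\|^2\ge1$, we have $\Xi\Xi^{\mathsf T}\preceq\Lambda(I-H)$. The diagonal entries give
$$1-H_{ii}\ge1/\Lambda. \tag{A.5}$$

Pad each $Z_i$ with $k$ leading zeros. Let $\Pi$ project on the span of the first $k$ coordinate vectors and the range of $P$. Then $(I-\Pi)\xi_i=(I-\Pi)Z_i$. Put
$$a_i=\|\Pi Z_i\|^2/\|Z_i\|^2,\qquad b_i=\|\Pi\xi_i\|^2/\|\xi_i\|^2.$$
Since $\Pi$ has rank at most $2k$ and $\|Z\|^2=O(m)$, we have $\sum_ia_i=O(1)$. So the set $\mathcal I=\{i:a_i>1/2\}$ has bounded size.

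For $i\notin\mathcal I$, we have $w_i/\omega_i=(1-b_i)/(1-a_i)$. Thus $w_i\le3$ and $\log(w_i/\omega_i)\le2a_i-b_i$. Splitting $\Xi$ by rows, and then by $\Pi$, gives
$$\Lambda\le|\mathcal I|+\sum_{i\notin\mathcal I}b_i+3\|Z\|^2/m.$$
Therefore $\sum_{i\notin\mathcal I}\log(w_i/\omega_i)\le O(1)-\Lambda$.

For $i\in\mathcal I$, the last $m-k$ entries of row $i$ of $\sqrt m\,\Xi$ give
$$\Big\|\sum_j(I-H)_{ij}w_j^{1/2}Z_j\Big\|\le\sqrt m.$$
The terms with $j\notin\mathcal I$ have total norm at most $\sqrt3\|Z\|$. By (A.3) and the bound on $|\mathcal I|$, the terms with $j\in\mathcal I$ have total norm at least $(1-H_{ii})(mw_i/2)^{1/2}$. With (A.5), this shows that $w_i=O(\Lambda^2)$.

Combining the two sets of genes,
$$\Phi(w)-\Phi_0=-\sum_i\log(w_i/\omega_i)\ge\Lambda-O(1+\log\Lambda),$$
which is bounded below. ∎

**Lemma A.7.** *Consider a sequence in $\mathcal M_k(p,\kappa)$, and let $v^{(t)}$ be its idealized iterates.*

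*(a) For each fixed $t$ there are constants $M$ and $M'$ such that, w.h.p., $w^{(t)}\in\mathcal W(M,M')$ and $\|w^{(t)}-v^{(t)}\|_\infty=o(1)$.*

*(b) Let $N=O(n)$. Suppose that for every $A$ there is a $t\ge1$ with $\max_iv_i^{(t+1)}/v_i^{(t)}\ge A$ for all large $n$. Then the iteration collapses.*

**Proof.** By (A.1), $v^{(t)}$ lies in a box that depends only on $p$, $\kappa$ and $t$. On any box, (2.4) is Lipschitz in the maximum norm, uniformly in $Q$. Part (a) follows by induction from Lemma A.4(b) and (c).

For (b), replacing $P$ by the projection on the first $k$ coordinates gives $\Phi(w)\le\Phi_0+\sum_i\varphi(w_i/\omega_i)$. By (a), therefore, $\Phi(w^{(1)})\le\Phi_0+C'$ for a constant $C'$. Take $C$ from Lemma A.6, and choose $t$ for $A=\exp(C+C'+2)$. By (a) and (2.3), w.h.p.
$$\Phi(w^{(t+1)})<\Phi_0-C,$$
and $\Phi$ cannot increase afterwards.

Suppose that the iteration does not collapse. After the first step, $w_i\ge m/\|X_i\|^2$ always holds. So along a subsequence, the weights converge in $(0,\infty)^N$ and their projections $P$ converge. The decreasing values of $\Phi$ then have a finite limit, and (2.3) forces the ratios of successive weights to tend to one. The subsequential limit is thus a fixed point with $\Phi<\Phi_0-C$. This contradicts Lemma A.6. ∎

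## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** 531–547.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. In *Proc. Third Berkeley Symp. Math. Statist. Probab.* **5** 111–150.

Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Ann. Statist.* **40** 436–465.

Breitung, J. and Tenhofen, J. (2011). GLS estimation of dynamic factor models. *J. Amer. Statist. Assoc.* **106** 1150–1166.

Candès, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35** 2313–2351.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

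de Kerchove, C. and Van Dooren, P. (2007). Iterative filtering for a dynamical reputation system. arXiv:0711.3964.

Hong, D., Gilman, K., Balzano, L. and Fessler, J. A. (2021). HePPCAT: Probabilistic PCA for data with heteroscedastic noise. arXiv:2101.03468.

Laureti, P., Moret, L., Zhang, Y.-C. and Yu, Y.-K. (2006). Information filtering via iterative refinement. *Europhys. Lett.* **75** 1006–1012.

Lawley, D. N. (1942). Further investigations in factor estimation. *Proc. Roy. Soc. Edinburgh Sect. A* **61** 176–185.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques.* IHÉS, Bures-sur-Yvette.

McKennan, C. and Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. *Biometrika* **106** 823–840.

Owen, A. B. and Wang, J. (2016). Bi-cross-validation for factor analysis. *Statist. Sci.* **31** 119–139.

Solari, M. E. (1969). The "maximum likelihood solution" of the problem of estimating a linear functional relationship. *J. Roy. Statist. Soc. Ser. B* **31** 372–375.

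Sun, Y., Zhang, N. R. and Owen, A. B. (2012). Multiple hypothesis testing adjusted for latent variables, with an application to the AGEMAP gene expression data. *Ann. Appl. Stat.* **6** 1664–1688.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45** 1863–1894.

Whittle, P. (1952). On principal components and least square methods of factor analysis. *Skand. Aktuarietidskr.* **35** 223–239.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. *Ann. Statist.* **50** 53–80.
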